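# A Sharp Attack Threshold for the Trusted-Agent Optimization Algorithm RDO-T on Bounded-Degree Undirected Backbones

Claude

*Autonomous unpublished manuscript*

***Abstract*—The algorithm RDO-T of Zhao, He and Wang uses a connected backbone of trusted agents to reach consensus under any number of adversaries. We show that its speed and accuracy nevertheless have a sharp threshold in that number. Consider an undirected backbone of $n$ agents with maximum degree at most $\Delta$, in which each agent has $a$ adversarial neighbors that know the current states. Here $\Delta\ge3$ and $a\ge1$ are fixed. If $a\le\Delta-3$, a random regular backbone has worst-case consensus time $\Theta(\log n)$ with high probability. If $a=\Delta-2$, this time is $n^{o(1)}$. If $a\ge\Delta-1$, every backbone needs time at least a positive power of $n$, and the adversaries can give almost all of the weight in the objective to a bounded number of trusted agents. For $\Delta-1\le a\le\Delta(\Delta-2)$, the best consensus time over all such backbones is $n^{\log_{\Delta-1}(a+1)-1+o(1)}$. For larger $a$, we bound the exponent within an error that vanishes as $a$ grows. For every $a$, the largest weight that can be guaranteed to each trusted agent is $n^{-\log_{\Delta-1}(a+\Delta-1)+o(1)}$.**

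***Index Terms*—Distributed Optimization, Adversarial Attacks, Trusted Agents, Lower Bounds, Biased Random Walks, Expanders**

## I. Introduction

Distributed optimization relies on agents averaging the states of their neighbors, so false states can spread through a whole network. The usual defense discards extreme values. It requires a known bound on the number of adversaries and a network that is sufficiently well connected for that bound [1], [2].

Abbas *et al.* [3] removed these requirements for consensus by protecting a connected dominating set, which we call the backbone. Zhao, He and Wang [4] extended this idea to optimization. In their algorithm RDO-T, each agent averages all received values that lie in the range spanned by its own state and its trusted neighbors' states. They conclude that the tolerable number of adversaries is unrelated to connectivity [4, Remark 3]. However, their bound on the consensus time is exponential in the network size. The weight they guarantee to each trusted cost function is exponentially small in the diameter. We ask how far these guarantees can be improved by a better analysis and a better backbone.

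Exponential lower bounds are known for averaging when the graph itself may change [5], but an attacker cannot remove backbone links. The relevant model is the biased random walk of Azar *et al.* [6], whose time-dependent version was studied by Haslegrave *et al.* [7]. Those works bound stationary probabilities, hitting times and cover times. Doron *et al.* [8] showed that adversarial walks accumulate entropy on lossless expanders.

The closest result is the dichotomy of Olesker-Taylor *et al.* [9]. They consider fixed reversible weights on a bounded-degree regular expander, with a bound on the ratio between adjacent edges. Mixing is fast when the bound is close to 1, and it can be polynomially slow when the bound exceeds the degree. Their result leaves a gap between the two regimes and gives no matching exponent. The constraint on the weights in RDO-T is different, and it permits nonreversible weights that change at every step. For this model we locate the transition exactly. Our contributions are as follows.

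1. We prove a lower bound on the consensus time of RDO-T for every undirected backbone of bounded degree.
2. We prove an upper bound for expanders against all attacks. The two bounds give the threshold $a=\Delta-2$, and they give the optimal exponent for $a\le\Delta(\Delta-2)$.
3. We determine the optimal exponent of the guaranteed weight. We also show that the same threshold governs whether a few trusted costs can decide the solution.

Section II formulates the problem, and Section III states the results. Section IV evaluates the exponents, Section V discusses their scope, and Section VI concludes. The proofs are in the Appendix.

## II. Preliminaries and Problem Formulation

### A. Network Model

Fix integers $\Delta\ge3$ and $a\ge1$. A *backbone* is a connected, simple, undirected graph $H$ on $n$ trusted agents, with maximum degree at most $\Delta$. Its diameter is $d$, and all distances are measured in $H$. Let $\Gamma_i$ consist of $i$ and its trusted neighbors, and let $\Gamma(U)=\bigcup_{i\in U}\Gamma_i$.

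***Assumption* 1:** Each trusted agent has at most $a$ untrusted neighbors, which may be normal or adversarial. Adversaries know the current states and may send arbitrary values to each neighbor.

The network is *fully attacked* if each trusted agent has exactly $a$ adversarial neighbors. A total of $a$ Byzantine agents, each adjacent to the whole backbone, is enough. Our guarantees need only Assumption 1. All of our attacks take place in a fully attacked network.

We use the notation
$$b=\Delta-1,\quad A=a+1,\quad q=a+b,\quad Z=A+\Delta,\quad Z_i=|\Gamma_i|+a\le Z,$$
$$\theta=\log_bA,\qquad \theta'=\log_bq .$$
Positive constants $c,C$ may change from line to line. They depend only on $\Delta$, $a$ and, where present, the expansion parameters $\beta,\delta$ defined below. We take $n$ large in terms of these parameters. Probability vectors are rows.

### B. RDO-T under Adversarial Attacks

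Each cost $f_i:\mathbb R\to\mathbb R$ is convex and continuously differentiable, with a nonempty compact set of minimizers. We normalize the Lipschitz bound to $|f_i'|\le1$. The stepsizes $\alpha_k>0$ are nonincreasing, with $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$.

At iteration $k$, trusted agent $i$ accepts all values, including its own, that lie in
$$\Big[\min_{j\in\Gamma_i}x_j(k),\ \max_{j\in\Gamma_i}x_j(k)\Big].$$
Its next state is their arithmetic mean minus $\alpha_kf_i'(x_i(k))$. We run the iteration without a stopping test. Let $\mathbf x(k)$ and $f'(k)$ be the vectors of trusted states and gradients.

Let $\mathcal M$ be the set of matrices with
$$M_{ij}=\frac{1+aQ_{ij}}{Z_i}\quad(j\in\Gamma_i),\qquad M_{ij}=0\quad(j\notin\Gamma_i),$$
where each row $Q_i$ is a probability vector on $\Gamma_i$. Equivalently, row $i$ of $M$ is a probability vector on $\Gamma_i$ whose entries there are all at least $1/Z_i$. The first half of the next lemma is a form of [4, Lemma 1].

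***Lemma* 1:** Under every attack, there are $M(k)\in\mathcal M$ such that
$$\mathbf x(k+1)=M(k)\mathbf x(k)-\alpha_kf'(k).\tag{1}$$
In a fully attacked network, the adversaries can realize every sequence in $\mathcal M$.

*Proof:* See Appendix A. ∎

### C. Problem of Interest

Let $D(\mathbf x)=\max_ix_i-\min_ix_i$. The Dobrushin coefficient of a stochastic matrix $\Phi$ is
$$\tau(\Phi)=\max_{D(\mathbf x)=1}D(\Phi\mathbf x)=1-\min_{i,i'}\sum_j\min\{\Phi_{ij},\Phi_{i'j}\}.$$
It is submultiplicative.

***Definition* 1:** The *consensus time* $T(H)$ is the least $t$ such that every product $\Phi$ of $t$ matrices in $\mathcal M$ has $\tau(\Phi)\le1/2$.

Every product of $d$ such matrices has all entries at least $Z^{-d}$. Hence $T(H)$ is finite, and $M(k)\cdots M(t)\to\mathbf 1\psi(t)$ as $k\to\infty$, for some probability vector $\psi(t)$. Since $\psi(k)=\psi(k+1)M(k)$, the weighted mean $y(k)=\psi(k)\mathbf x(k)$ satisfies
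$$y(k+1)=y(k)-\alpha_k\sum_i\psi_i(k+1)f_i'(x_i(k)).\tag{2}$$
Thus $\psi_i$ is the weight of cost $f_i$.

***Definition* 2:** The *guaranteed weight* $\mu(H)$ is the infimum of $\psi_i(t)$ over all $i$, $t$ and all sequences in $\mathcal M$.

For a fully attacked network, the analysis in [4, Lemma 2] gives $T(H)=O(nZ^n\log n)$ and $\mu(H)\ge Z^{-d}$. We study the best values over all backbones,
$$T^*(n)=\min_HT(H),\qquad \mu^*(n)=\max_H\mu(H),$$
as $n\to\infty$ with $n\Delta$ even.

## III. Main Results

### A. Consensus Time

*1) A Lower Bound for Every Backbone:* The attack pulls the weights toward two distant agents.

***Theorem* 1:** Every backbone has $T(H)\ge c\log n$. If $a\ge\Delta-1$, every backbone has
$$T(H)\ge \frac{c\,n^{\gamma}}{\log n},\qquad \gamma=\min\{\theta-1,\theta/2\}>0,$$
and a time-invariant matrix in $\mathcal M$ causes this delay.

*Proof:* See Appendix B. ∎

***Remark* 1:** The use of two centers comes from [9]. Bounding the leakage between them by the mass beyond half the diameter, as is done there, would give the exponent $(\theta-1)/2$. We average over the choice of centers, which doubles this exponent for $\theta\le2$.

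*2) Upper Bounds against Every Attack:* The best backbones are those in which small sets expand almost as fast as in a tree.

***Definition* 3:** Let $1<\beta<b$ and $0<\delta<1$. A $\Delta$-regular backbone is a *$(\beta,\delta)$-expander* if $|\Gamma(U)|\ge\beta|U|$ whenever $|U|\le\delta n$, and $|\Gamma(U)|\ge(1+\delta)|U|$ whenever $|U|\le n/2$.

We use two known facts about a uniformly random $\Delta$-regular graph.

- **(R1)** For each $\beta\in(1,b)$ there is $\delta>0$ such that the graph is a $(\beta,\delta)$-expander with probability tending to one [10, Sec. 4.6], [11].
- **(R2)** Its diameter is $(1+o(1))\log_bn$ with probability tending to one [12].

Matrices in $\mathcal M$ have no common stationary distribution, so we track how spread out a probability vector $p$ is through
$$m_p(h)=\sum_i\min\{p_i,h\}.$$
Following a concave profile in this way is in the spirit of Lovász and Simonovits [13]. The next inequality is our main tool.

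***Lemma* 2:** Let $H$ be a $(\beta,\delta)$-expander, $M\in\mathcal M$ and $h>0$. If at most $\delta n$ entries of $p$ exceed $h/A$, then
$$Z\,m_{pM}(h)\ge A\,m_p(h/A)+(\Delta-\beta)\,m_p(h)+\beta\,m_p(Ah).\tag{3}$$

*Proof:* See Appendix C. ∎

Inequality (3) compares every attack with a single random walk on the levels $h=A^{-j}$. The drift of that walk changes sign at $A=\beta$.

***Theorem* 2:**

i) If $H$ is a $(\beta,\delta)$-expander and $\beta\ne A$, then
$$T(H)\le Cn^{\max\{0,\log_\beta A-1\}}\log n.$$

ii) Every backbone has $T(H)\le Cd^2q^{d/2}$.

*Proof:* See Appendix D. ∎

*3) The Threshold:* Combine Theorems 1 and 2 with (R1) and (R2). Take $\beta\in(A,b)$ when $A<b$, and let $\beta$ approach $b$ otherwise.

***Corollary* 1:** For fixed $\Delta\ge3$ and $a\ge1$,
$$T^*(n)=\begin{cases}\Theta(\log n),&a\le\Delta-3,\\ n^{o(1)},&a=\Delta-2,\\ n^{\theta-1+o(1)},&\Delta-1\le a\le\Delta(\Delta-2).\end{cases}$$
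For $a>\Delta(\Delta-2)$,
$$n^{\theta/2-o(1)}\le T^*(n)\le n^{\min\{\theta-1,\theta'/2\}+o(1)}.$$
A random $\Delta$-regular backbone meets these upper bounds with probability tending to one, with $o(1)$ replaced by any fixed $\varepsilon>0$.

### B. Weights of Trusted Agents

***Theorem* 3:**

i) Every backbone has $\frac12q^{-d}\le\mu(H)\le Cn^{-\theta'}$, and the upper bound can be forced on any prescribed agent. By (R2), $\mu^*(n)=n^{-\theta'+o(1)}$.

ii) If $H$ is a $(\beta,\delta)$-expander with $\beta>A$, then for every attack, time $t$ and set $S$,
$$\sum_{i\in S}\psi_i(t)\le C(|S|/n)^{1-\log_\beta A}.$$

iii) Let $a\ge\Delta-1$. For every backbone and trusted agent $v$, there is a time-invariant matrix in $\mathcal M$ under which the agents within distance $R$ of $v$ have total weight at least $1-C(b/A)^R$, for all $R\ge0$.

*Proof:* See Appendix E. ∎

***Remark* 2:** Part i) improves the base in the bound $Z^{-d}$ of [4] to $q=Z-2$. It also shows that no smaller base is valid for all backbones. Part ii) applies to random regular backbones whenever $a\le\Delta-3$. Part iii) is an instance of the boosting effect studied in [6].

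### C. Effect on the Iterates

Fix $g\in(0,1]$. We say that agent $i$ *favors* an interval $[x_-,x_+]$ if $f_i'(x_-)\le-g$ and $f_i'(x_+)\ge g$.

***Theorem* 4:**

i) Suppose $\alpha_{k+1}/\alpha_k\to1$. For all costs, initial states and attacks,
$$\limsup_{k\to\infty}D(\mathbf x(k))/\alpha_k\le4T(H).$$
If $a\ge\Delta-1$, then on every backbone some costs, initial states and attack make this limit at least $cn^\gamma/\log n$.

ii) Let $H$ be a $(\beta,\delta)$-expander with $\beta>A$. There is $\eta>0$, independent of $n$, with the following property. If all but $\eta n$ trusted agents favor an interval, then under every attack all limit points of the trusted states lie in it.

iii) Let $a\ge\Delta-1$. There is $R$, independent of $n$, with the following property. On every backbone, if the at most $3b^R$ agents within distance $R$ of some trusted agent favor an interval, then an attack places all limit points of the trusted states in it, whatever the other costs are.

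*Proof:* See Appendix F. ∎

***Remark* 3:** Below the threshold, a good backbone withstands a constant fraction of trusted agents with outlying costs. Above it, a cluster of constant size can decide the solution on every backbone, although no trusted agent is compromised.

## IV. Numerical Examples

The table evaluates our formulas for $\Delta=4$. The last column evaluates the bound of [4] at the smallest possible diameter, $(1+o(1))\log_3n$. Factors $n^{o(1)}$ are omitted from the nonzero powers.

| $a$ | $T^*(n)$ | $\mu^*(n)$ | Weight bound of [4] |
|---|---|---|---|
| 1 | $\Theta(\log n)$ | $n^{-1.262}$ | $n^{-1.631}$ |
| 2 | $n^{o(1)}$ | $n^{-1.465}$ | $n^{-1.771}$ |
| 3 | $n^{0.262}$ | $n^{-1.631}$ | $n^{-1.893}$ |
| 8 | $n$ | $n^{-2.183}$ | $n^{-2.335}$ |
| 26 | between $n^{1.5}$ and $n^{1.533}$ | $n^{-3.065}$ | $n^{-3.126}$ |

Thus three Byzantine agents adjacent to the whole backbone force polynomial consensus time on every backbone of degree at most four.

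## V. Discussions

**Scope of the Lower Bounds:** The lower bounds concern the equal-weight rule of RDO-T on undirected backbones of bounded degree. They do not apply to all algorithms. The upper bounds suggest a simple remedy for $\Delta\ge4$. If each trusted agent accepts at most $\Delta-3$ untrusted values per iteration, then (1) holds with $a=\Delta-3$. A random regular backbone then has logarithmic consensus time under any number of adversaries.

**Remaining Gaps:** We do not determine the exact exponent of $T^*(n)$ for $a>\Delta(\Delta-2)$. There the two exponents differ by at most
$$\frac{\theta'-\theta}{2}\le\frac{\Delta-2}{2(a+1)\ln(\Delta-1)}.$$
The precise subpolynomial growth at $a=\Delta-2$ also remains open.

## VI. Conclusion

On undirected backbones of bounded degree, the performance of RDO-T depends sharply on the number of adversarial neighbors, with a transition at $a=\Delta-2$. Random regular backbones attain the optimal exponent of the guaranteed weight for every $a$. They also attain the optimal exponent of the consensus time for $a\le\Delta(\Delta-2)$.

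## Appendix

### A. Proof of Lemma 1

Suppose agent $i$ accepts $a'\le a$ untrusted values. Each is a convex combination of the states in $\Gamma_i$. The mean of all accepted values is therefore such a combination, with every coefficient at least $1/(|\Gamma_i|+a')\ge1/Z_i$.

Conversely, let all $a$ adversarial neighbors of $i$ send $\sum_jQ_{ij}(k)x_j(k)$. These values are accepted and produce the required row. ∎

### B. Proof of Theorem 1

A ball of radius $r$ has at most $1+\Delta(b^r-1)/(b-1)\le3b^r$ agents. Put $\ell=\lfloor\log_b(n/6)\rfloor$. Each agent is at distance greater than $\ell$ from at least $n/2$ agents, so $d>\ell$. A product of fewer than $d/2$ matrices has two rows with disjoint supports. Hence $T(H)\ge d/2\ge c\log n$.

For the rest of the proof, assume $A>b$.

*One center.* For an agent $u$, define $M^u\in\mathcal M$ as follows. For $i\ne u$, concentrate $Q_i$ on a neighbor closer to $u$, and set $Q_{uu}=1$. Let $\pi^u$ be the stationary distribution of $M^u$, and put
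$$w_r=\sum_{\operatorname{dist}(i,u)=r}\pi^u_i/Z_i .$$
The stationary flows between layers $r$ and $r+1$ are equal. The inward flow is at least $Aw_{r+1}$. The outward flow is at most $bw_r$ for $r\ge1$, and at most $\Delta w_0$ for $r=0$. Since $w_0\le1$ and $\Delta\le2b$,
$$\pi^u\{i:\operatorname{dist}(i,u)=r\}\le2Z(b/A)^r.\tag{4}$$

*Choice of two centers.* Let
$$\xi(u,v)=\pi^u\{i:\operatorname{dist}(i,v)\le\operatorname{dist}(i,u)\}.$$
Consider the ordered pairs with $\operatorname{dist}(u,v)>\ell$, of which there are at least $n^2/2$. For such a pair, an agent $i$ counted in $\xi(u,v)$ has $r=\operatorname{dist}(i,u)>\ell/2$. For fixed $u$ and $i$, it is counted for at most $\min\{n,3b^r\}$ choices of $v$. By averaging and (4), some pair satisfies
$$\xi:=\xi(u,v)+\xi(v,u)\le C\sum_{r>\ell/2}(b/A)^r\min\{1,b^r/n\}.$$
The terms with $r\le\log_bn$ form a geometric progression whose end terms have orders $n^{-\theta/2}$ and $n^{1-\theta}$. The remaining terms sum to $O(n^{1-\theta})$. Therefore
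$$0<\xi\le Cn^{-\gamma}\log n.\tag{5}$$

*The attack.* Let $W=\{i:\operatorname{dist}(i,u)<\operatorname{dist}(i,v)\}$. Let $M\in\mathcal M$ have the rows of $M^u$ on $W$ and the rows of $M^v$ elsewhere.

In total variation, $\pi^uM$ is within $\pi^u(W^c)=\xi(u,v)$ of $\pi^uM^u=\pi^u$. Hence $\pi^uM^t$ is within $t\xi(u,v)$ of $\pi^u$. Likewise, $\pi^v(W)\le\xi(v,u)$, and $\pi^vM^t$ is within $t\xi(v,u)$ of $\pi^v$. It follows that
$$\tau(M^t)\ge(\pi^u-\pi^v)M^t\mathbf 1_W\ge1-(t+1)\xi.\tag{6}$$
Thus $T(H)+1\ge1/(2\xi)$, and (5) completes the proof. ∎

### C. Proof of Lemma 2

Let $B=\{i:p_i>h/A\}$. Every $U\subseteq B$ has $|\Gamma(U)|\ge\beta|U|$. By the fractional form of Hall's theorem, there are numbers $\sigma_{ij}\ge0$, for $i\in B$ and $j\in\Gamma_i$, with
$$\sum_j\sigma_{ij}=\beta\quad(i\in B),\qquad\sum_i\sigma_{ij}\le1\quad\text{for every }j.$$
Set all other $\sigma_{ij}$ to zero. Regularity gives $Z_i=Z$ and $\sum_{i\in\Gamma_j}(1+a\sigma_{ij})\le Z$. Subadditivity of $x_+=\max\{x,0\}$ then gives
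$$Z\sum_j\big((pM)_j-h\big)_+\le\sum_iE_i,\qquad E_i=\sum_{j\in\Gamma_i}\big(p_i(1+aQ_{ij})-h(1+a\sigma_{ij})\big)_+.$$

We claim that, with $s=\sum_j\sigma_{ij}$,
$$E_i\le(Ap_i-h)_++(\Delta-s)(p_i-h)_++s(p_i-Ah)_+.\tag{7}$$
The left side is convex in $(Q_i,\sigma_i)$, and the right side is affine. It therefore suffices to consider $\sigma_i\in\{0,1\}^{\Gamma_i}$ and $Q_i$ concentrated on one agent $j$.

**Case 1:** If $\sigma_{ij}=0$, then (7) is an equality.

**Case 2:** If $\sigma_{ij}=1$, then
$$E_i=(A+\Delta+1-s)(p_i-h)_++(s-1)(p_i-Ah)_+.$$
The right side of (7) exceeds this by
$$(Ap_i-h)_++(p_i-Ah)_+-(A+1)(p_i-h)_+,$$
which is nonnegative by subadditivity.

For $i\in B$ we have $s=\beta$. For $i\notin B$, all three positive parts in (7) vanish, so (7) also holds with $s$ replaced by $\beta$. Sum over $i$ and use $\sum_i(p_i-h)_+=1-m_p(h)$. Since $A+(\Delta-\beta)+\beta=Z$, this gives (3). ∎

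### D. Proof of Theorem 2

We first record a standard estimate.

***Lemma* 3:** Consider a walk on $\mathbb Z$ that moves up with probability $p_+>0$, moves down with probability $p_->0$, and otherwise stays. Assume $p_+\ne p_-$, and let $\rho=\min\{1,p_-/p_+\}$. From $j\ge0$, the walk reaches $0$ with probability at most $\rho^j$. From $J\ge1$, it reaches $0$ within $CJ$ steps and before visiting $J+1$ with probability at least $c\rho^J$. The constants depend only on $p_\pm$.

*Proof:* Suppose $p_->p_+$. The walk from $J$ never visits $J+1$ with probability $1-p_+/p_-$. Its mean time to reach $0$ is $J/(p_--p_+)$, so Markov's inequality gives the claim.

If $p_-<p_+$, each path from $j$ to $0$ has $\rho^j$ times the probability that it has when $p_+$ and $p_-$ are exchanged. Both claims then follow from the first case. ∎

*Part i).* Fix an agent $i$ and matrices $M_1,M_2,\ldots\in\mathcal M$. Let $p^t$ be row $i$ of $M_1\cdots M_t$, and write $m_t(j)=m_{p^t}(A^{-j})$. Then $m_t(0)=1$. Put
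$$\kappa=\frac{\delta}{AZ},\qquad\lambda=\min\{A,\beta\},\qquad J=\lfloor\log_\lambda(\kappa n)\rfloor.$$
If at most $\delta n$ entries of $p^t$ exceed $A^{-j-1}$, Lemma 2 gives
$$Zm_{t+1}(j)\ge Am_t(j+1)+(\Delta-\beta)m_t(j)+\beta m_t(j-1).\tag{8}$$
Otherwise, the entrywise bound $p^{t+1}\ge p^t/Z$ gives
$$m_{t+1}(j)\ge\kappa nA^{-j}.\tag{9}$$

Take the walk of Lemma 3 with $p_+=A/Z$ and $p_-=\beta/Z$. Let $P_t(j)$ be its probability of reaching $0$ from $j$ within $t$ steps and before visiting $J+1$. Then $P_t(0)=1$ and $P_t(J+1)=0$. For $1\le j\le J$, it has $P_0(j)=0$, satisfies (8) with equality, and obeys
$$P_t(j)\le(\lambda/A)^j\le\kappa nA^{-j}.$$
Whichever of (8) and (9) applies, induction on $t$ gives $m_t(j)\ge P_t(j)$ for $0\le j\le J+1$.

Set $h=A^{-J}$ and $t=\lceil CJ\rceil$. By Lemma 3,
$$m_t(J)\ge c\lambda^Jh\ge c_1nh$$
for a constant $c_1>0$. Each entry contributes at most $h$ to $m_t(J)$. So the set $U$ of agents whose entry in $p^t$ is at least $c_1h/2$ has size at least $c_1n/2$.

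By expansion, a neighborhood $U'$ of $U$ of bounded radius has more than $n/2$ agents. Let $X$ be the set of agents at distance greater than $r$ from $U'$. The $r$-neighborhood of $X$ misses $U'$, so $(1+\delta)^r|X|\le n/2$. Hence, for a constant $s$, at least $3n/4$ agents lie within distance $s$ of $U$. Each of them has entry at least $c_1hZ^{-s}/2$ in $p^{t+s}$.

This holds for every row of every product $\Phi$ of $t+s$ matrices. Any two rows share at least $n/2$ such agents, so
$$1-\tau(\Phi)\ge cnh\ge cn^{1-\log_\lambda A}.$$
Since $t+s=O(\log n)$, submultiplicativity proves i).

*Part ii).* Define a chain on $\{0,\ldots,d\}$ as follows. From $r\ge1$ it moves down with probability $1/Z$. From $1\le r<d$ it moves up with probability $q/Z$, and from $0$ it moves up with probability $(q+1)/Z$. Otherwise it stays. Let $F_t(r)$ be its probability of being at $0$ at time $t$, starting from $r$.

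The probability of moving up from $r$ and the probability of moving down from $r+1$ sum to at most one. The chain is therefore monotone, and $F_t$ is nonincreasing in $r$.

For an agent $v$, row $i$ of any $M\in\mathcal M$ puts at least $1/Z$ on $i$. If $i\ne v$, it also puts at least $1/Z$ on an agent closer to $v$. The remaining mass is at most one step farther from $v$. Induction on $t$ gives
$$\Phi_{iv}\ge F_t(\operatorname{dist}(i,v))\tag{10}$$
for every product $\Phi$ of $t$ matrices.

Let $r=\lceil d/2\rceil<d$. By Lemma 3 and the pigeonhole principle, some $t\le Cr$ has $F_t(r)\ge cq^{-r}/r$. Any two agents are within distance $r$ of a common agent $v$. So (10) gives $1-\tau(\Phi)\ge cq^{-r}/r$ for all products of that length, which proves ii). ∎

### E. Proof of Theorem 3

*Part i).* Let $t\to\infty$ in (10). Every weight is at least the stationary mass at $0$ of the chain in Appendix D. By detailed balance and $q\ge3$, this mass is
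$$\Big(1+(q+1)\frac{q^d-1}{q-1}\Big)^{-1}\ge\tfrac12q^{-d}.$$

For the upper bound we use weights exponential in the distance, as in [6], [9]. Fix $v$ and put $\omega_i=(q/b)^{\max\{\operatorname{dist}(i,v),1\}}$. For adjacent $i\ne j$, set
$$M_{ij}=\max\{1,\omega_j/\omega_i\}/Z_i,$$
and put the rest of each row on the diagonal. At most $b$ neighbors of $i$ have $\omega_j>\omega_i$, each with ratio $1+a/b$. Thus $M_{ii}\ge1/Z_i$ and $M\in\mathcal M$.

This matrix is reversible with respect to $Z_i\omega_i$. With $\ell$ as in Appendix B, at least $n/2$ agents have $\omega_i\ge(q/b)^\ell$. The weight of $v$ is therefore at most $Cn^{-1}(b/q)^\ell\le Cn^{-\theta'}$.

*Part ii).* Put $K=\lfloor\log_A(\delta n)\rfloor$. For $j<K$, at most $A^{j+1}\le\delta n$ entries of a probability vector exceed $A^{-j-1}$, so (8) always applies. Let
$$e(j)=\limsup_{t\to\infty}\ \sup\,(1-m_t(j)),$$
where the supremum is over all rows of products of $t$ matrices. Then $e(j)=0$ for $j\le0$, $e(K)\le1$, and
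$$(A+\beta)e(j)\le Ae(j+1)+\beta e(j-1)\qquad(0<j<K).$$
The function $(A/\beta)^{K-j}$ satisfies this relation with equality. By the maximum principle, $e(K-r)\le(A/\beta)^r$ for all integers $r\ge0$.

Since $\psi(t)$ is a limit of such rows,
$$\sum_{i\in S}\psi_i(t)\le e(K-r)+|S|A^{r-K}\le(A/\beta)^r+CA^r|S|/n.$$
For nonempty $S$, take $r=\lfloor\log_\beta(n/|S|)\rfloor$.

*Part iii).* Use $M^v$ from Appendix B and sum (4) over $r>R$. ∎

### F. Proof of Theorem 4

*Part i).* Write $T=T(H)$. Unrolling (1) and using $D(f'(k))\le2$ gives
$$D(\mathbf x(k))\le2^{-\lfloor k/T\rfloor}D(\mathbf x(0))+2\sum_{t<k}2^{-\lfloor t/T\rfloor}\alpha_{k-1-t}.\tag{11}$$
For fixed $t$, the ratio $\alpha_{k-1-t}/\alpha_k$ tends to one. For every $\varepsilon>0$, it is $O((1+\varepsilon)^t)$ uniformly in $k>t$. Dividing (11) by $\alpha_k$ and applying dominated convergence gives the bound $4T$.

For the lower bound, take $M$, $W$, $u$, $v$ and $\xi$ from Appendix B. Let $\pi$ be the stationary distribution of $M$, and put $\zeta=\mathbf 1_W-\pi(W)\mathbf 1$. Then $M^t\zeta\to0$ geometrically, so the sequence
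$$\mathbf x(k)=-\sum_{t<k}\alpha_{k-1-t}M^t\zeta$$
is bounded. Choose each $f_i'$ continuous and nondecreasing, equal to $\zeta_i$ on an interval containing all these states, equal to $-1$ far to the left, and equal to $1$ far to the right. These costs are admissible, and the sequence is the trajectory of (1) from $\mathbf x(0)=0$ under $M$.

Dominated convergence gives $\mathbf x(k)/\alpha_k\to-z$, where $z=\sum_{t\ge0}M^t\zeta$. For $t=\lfloor1/(2\xi)\rfloor$, (6) yields
$$2D(z)\ge(\pi^u-\pi^v)(z-M^tz)=\sum_{s<t}(\pi^u-\pi^v)M^s\mathbf 1_W\ge t/2.$$
The claim follows from (5).

*Parts ii) and iii).* By Theorem 3, we can choose $\eta$ in ii), or $R$ and the attack in iii), so that the agents not favoring $[x_-,x_+]$ always have total weight at most $g/4$.

Fix $\varepsilon>0$. By (11) and $\alpha_k\to0$, both $D(\mathbf x(k))$ and $\alpha_k$ are at most $\varepsilon$ for large $k$. If $y(k)\ge x_++\varepsilon$ at such a time, all trusted states are at least $x_+$. The sum in (2) is then at least $g(1-g/4)-g/4\ge g/2$, so $y$ decreases by at least $g\alpha_k/2$. Otherwise, $y(k+1)\le x_++2\varepsilon$.

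Since $\sum\alpha_k=\infty$, it follows that $\limsup y(k)\le x_++2\varepsilon$. Symmetrically, $\liminf y(k)\ge x_--2\varepsilon$. Letting $\varepsilon\to0$ and using $D(\mathbf x(k))\to0$ completes the proof. ∎
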